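\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ro}{\overline{r}}
\newcommand{\ru}{\underline{r}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Minimax Risk for the Noise Variance in Spiked Covariance Models with Large and Small Spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic discriminant analysis under a spiked covariance model, like most methods built on that model, needs an estimate of the noise variance. The standard theory assumes a fixed number of spikes, all separated from the bulk. We drop both restrictions and find the exact asymptotic minimax risk for Gaussian data, when the dimension $p$ is proportional to the sample size $n$ and the number of spikes satisfies $1\ll r\ll p$. If all spikes are large, the minimax relative error is $(\pi^2/8)\,r/(\sqrt{np}\log^2r)$, which improves on corrections based on extreme eigenvalues by a factor of order $\log^2 r$. If the spikes may be large or small and $p\le n$, it is $(\pi/4)\,r/(\sqrt{np}\log r)$. Both formulas follow from one theorem, which covers every aspect ratio and every division into large and small spikes. Not knowing $r$ costs exactly a factor $\pi/2$ in the first case and nothing in the second. We also find the sharp threshold for detecting a difference between the noise variances of two classes.
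\end{abstract}

\section{Introduction}\label{sec:1}

\IEEEPARstart{Q}{uadratic} discriminant analysis (QDA) becomes workable in high dimensions when each class covariance is a multiple $\sigma^2I_p$ of the identity plus a matrix of low rank \cite{Sifaou,Luo}. This is the spiked model of Johnstone \cite{Johnstone}. Luo et al.\ \cite{Luo} allow spiked eigenvalues both above and below $\sigma^2$, since the small ones matter for the inverse covariance. Their classifier draws on the difference between the noise variances of the two classes, and the ratio of these variances enters their tuning criterion multiplied by $p$. The noise variance must therefore be estimated very accurately. The same parameter calibrates rank selection and eigenvalue shrinkage.

Many estimators have been proposed, for example by Kritchman and Nadler \cite{KN}, Ulfarsson and Solo \cite{US}, and Shabalin and Nobel \cite{SN}. Passemier et al.\ \cite{PLY} corrected the bias of the maximum likelihood estimator and proved a central limit theorem at rate $1/\sqrt{np}$. Luo et al.\ \cite{Luo} extended that correction to small spikes. Ch\'etelat and Wells \cite{CW} gave a two-point lower bound of the same order. The limit theorems require the number of spikes to be fixed and every spike to lie beyond the phase transition \cite{BS}. A spike below the transition shifts the trace without producing an outlier, and many such spikes can imitate a change of $\sigma^2$. To our knowledge, even the order of the minimax risk was unknown for a growing number of unrestricted spikes.

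Weak spikes do leave information in the bulk of the spectrum. Onatski et al.\ \cite{OMH} used it for testing, and Kong and Valiant \cite{KV} estimated the population spectrum from unbiased estimates of its moments. In Gaussian sequence models, logarithmic gains in estimating the null distribution were found by Cai and Jin \cite{CJ} and Comminges et al.\ \cite{CCNT}. Carpentier et al.\ \cite{CDRV} obtained a further gain under one-sided contamination, which is the closest analogue of our results. Shen \cite{Shen} recently studied the noise level of a single noisy vector, a different experiment.

In this paper we show that the minimax risk for $\sigma^2$ is asymptotically equal to the value of an extremal problem for bounded analytic functions in the unit disc. We solve that problem explicitly in the main cases and up to constants in all cases. The solution measures the cost of small spikes. When $p\le n$, adding $r^\beta$ small spikes to $r$ large ones multiplies the risk by $1/(1-\beta^2)$ for $\beta<1$, and adding $r$ of them multiplies it by a factor of order $\log r$. We then determine the exact cost of adapting to $r$, and the smallest difference between two class noise variances that training data can reveal.

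The general strategy of pairing polynomial approximation with moment matching comes from \cite{LNS,CL}. Its formulation by convex duality comes from \cite{DL,PW}, and \cite{PW} also uses bounded analytic functions. Three further steps are needed here. For the lower bound we insert spikes by multiplying random matrices. These operations commute in law, so a comparison of two models with many spikes reduces to a calculation with one spike. For the upper bound we control the moment statistics of \cite{KV} on any contour outside the disc given by the phase transition. Finally, we prove a sharp inequality of Markov--Bernstein type for functions with different bounds on the two halves of a diameter.

Section~\ref{sec:2} describes the model and the estimator. Section~\ref{sec:3} states the results, and Section~\ref{sec:4} discusses their scope. The proofs are in the Appendix.

\section{Methodology}\label{sec:2}

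\subsection{Spiked model and minimax risk}

Let $x_1,\dots,x_n$ be the training observations of one class, with covariance matrix
\begin{equation}\label{model}
\Sigma=\sigma^2\Big(I_p+\sum_j\lambda_jv_jv_j^T\Big),\qquad \sigma^2>0,\quad\lambda_j>-1,
\end{equation}
where the $v_j$ are orthonormal. A spike is \emph{large} if $\lambda_j>0$ and \emph{small} if $\lambda_j<0$. We consider two kinds of parameter space $\Theta$:
\begin{itemize}
\item $\Theta(r_1,r_2)$ allows at most $r_1$ large and at most $r_2$ small spikes. Here we put $r=r_1+r_2$.
\item $\Theta(r)$ allows at most $r$ spikes, of arbitrary signs.
\end{itemize}
There is no other restriction on $\sigma^2$, $\lambda_j$ or $v_j$. The noise variance is identifiable when $2r<p$. Its minimax risk is
\[
R(\Theta)=\inf_{\hat\sigma^2}\sup_{\Sigma\in\Theta}\Big\{\E\big(\hat\sigma^2/\sigma^2-1\big)^2\Big\}^{1/2}.
\]
We take the mean to be zero. An unknown Gaussian mean costs one observation and changes none of the results.

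\subsection{A moment-fitting estimator}

Let $J$ be the limit of $p/n$ and fix $\eps\in(0,1/2)$. Put
\[
m=\lfloor\eps\min(n,p)\rfloor,\quad d=p-m,\quad D=\lfloor\log^2p\rfloor,\quad b=\sqrt{J/(1-\eps)},
\]
and let $K_0=40\max(1,J)/\eps$ and $K=2+J^{-1/2}+2K_0/b$. Write $\DD$ for the open unit disc, $\cK=\overline\DD\cup[-K,K]$, and $\cK_s$ for the closed $s$-neighbourhood of $\cK$.

The function $(1-\eps)\min(1,1/|z|)$ is positive and continuous on $\cK$ and analytic in its interior, and the complement of $\cK$ is connected. By Mergelyan's theorem, a real polynomial approximates it on $\cK$ with relative error at most $\eps$. Multiplying by $z$ gives a real polynomial $\phi$ with
\begin{equation}\label{phi}
\phi'(0)\ge(1-\eps)^2,\qquad|\phi(z)|\le(1-\eps^2)\min(|z|,1)\ \text{ on }\cK,\qquad x\phi(x)>0\ \text{ on }[-K,K]\setminus\{0\}.
\end{equation}
Fix $\delta\in(0,1)$ such that $|\phi|\le1-\eps^2/2$ on $\cK_{3\delta}$. The estimator is built in three steps.

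\begin{itemize}
\item \emph{Step 1.} Project $x_{m+1},\dots,x_n$ onto the orthogonal complement of $x_1,\dots,x_m$. This gives $y_1,\dots,y_{n-m}\in\mathbb R^d$, whose conditional covariance $\Sigma'$ has eigenvalues $\ell_1,\dots,\ell_d$. Compression cannot increase the number of positive or of negative eigenvalues of $\Sigma-\sigma^2I_p$. So $\Sigma'$ has noise variance $\sigma^2$ and obeys the same limits on its spikes. The purpose of this step is to make the spikes bounded.

\item \emph{Step 2.} Let $U_0=d$ and
\[
U_k=\ave\ \tr\big(y_{i_1}y_{i_1}^T\cdots y_{i_k}y_{i_k}^T\big),\qquad1\le k\le D,
\]
where $\ave$ is the average over distinct $i_1,\dots,i_k$. For $f(w)=\sum_{k\le D}f_kw^k$, the statistic $U[f]=\sum_kf_kU_k$ is conditionally unbiased for $\tr f(\Sigma')$. Put $\tilde\sigma^2=U_1/d$ and $T(w)=(w/\tilde\sigma^2-1)/b$.

\item \emph{Step 3.} A \emph{candidate} for $\Theta$ is a pair $(t,\xi)$ with $\xi\in[-1/b,K-1]^d$, such that the numbers of coordinates of $\xi$ above and below $t$ obey the limits defining $\Theta$. In particular, at least $d-r$ coordinates equal $t$. It is \emph{accepted at level $L$} if
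\begin{equation}\label{accept}
\Big|U[q\circ T]-\sum_{i=1}^dq(\xi_i)\Big|\le L\max_{\cK_{2\delta}}|q|
\end{equation}
for all real polynomials $q$ of degree at most $D$. Let $\hat t$ be the midpoint between the smallest and largest $t$ among candidates accepted at level $\log^3r$, with $\hat t=0$ if there are none. The estimator is
\begin{equation}\label{est}
\hat\sigma^2=\tilde\sigma^2(1+b\hat t).
\end{equation}
\end{itemize}
We call $t=T(\sigma^2)$, $\xi_i=T(\ell_i)$ the \emph{true pair}.

\section{Theoretical Results}\label{sec:3}

We work under the following assumptions.

\begin{assumption}\label{as:1}
$x_1,\dots,x_n$ are independent $N_p(0,\Sigma)$ vectors, with $\Sigma$ as in \eqref{model}.
\end{assumption}
\begin{assumption}\label{as:2}
$p,n\to\infty$ and $p/n\to J\in(0,\infty)$.
\end{assumption}
\begin{assumption}\label{as:3}
$r\to\infty$ and $r/p\to0$.
\end{assumption}

Put $a=\min(1,J^{-1/2})$. On the scale $\lambda/\sqrt J$, the spikes strictly below the phase transition fill the interval $(-a,1)$. Let $\cH$ be the set of bounded analytic functions on $\DD$ that are real on $(-1,1)$ and satisfy $h(0)=0$, $h'(0)=1$. Write $\|h\|=\sup_\DD|h|$ and $\osc_Ih=\sup_Ih-\inf_Ih$. Define
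\begin{equation}\label{Delta}
\Delta(\Theta)=\inf_{h\in\cH}\big\{\Omega(h)+\|h\|\big\},\qquad
\Omega(h)=\begin{cases}r_1\osc_{[0,1)}h+r_2\osc_{(-a,0]}h,&\Theta=\Theta(r_1,r_2),\\ r\osc_{(-a,1)}h,&\Theta=\Theta(r).\end{cases}
\end{equation}
To interpret this, sum $h$ over the rescaled population eigenvalues. A small shift $t$ of the noise level changes the sum by about $pt$. The spikes can change it by $\Omega(h)$, and the error in estimating it is controlled by $\|h\|$.

\begin{theorem}\label{th1}
Under Assumptions \ref{as:1} to \ref{as:3}, for $\Theta=\Theta(r_1,r_2)$ or $\Theta(r)$,
\[
R(\Theta)\sim\frac{\Delta(\Theta)}{2\sqrt{np}}.
\]
For each $\gamma>1$ and small enough $\eps$, the estimator \eqref{est} has maximal risk at most $(\gamma+o(1))R(\Theta)$, and
\begin{equation}\label{prob}
\sup_{\Sigma\in\Theta}\PP\big(|\hat\sigma^2/\sigma^2-1|>\gamma R(\Theta)\big)\to0.
\end{equation}
For $\gamma<1$, the supremum in \eqref{prob} is at least $1/2-o(1)$ for every estimator.
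\end{theorem}

Thus $R(\Theta)$ is also the sharp relative half-width of confidence intervals that are valid uniformly over $\Theta$. The next theorem evaluates it. Let $\ro=\max(r_1,r_2)$ and $\ru=\max\{1,\min(r_1,r_2)\}$.

\begin{theorem}\label{th2}
Under Assumptions \ref{as:1} to \ref{as:3}, the following hold.
\begin{enumerate}
\item[(i)] For every $J$,
\[
R(\Theta(r,0))\sim\frac{\pi^2}{8}\,\frac{r}{\sqrt{np}\,\log^2r},\qquad
R(\Theta(r))\sim\frac{\pi\sqrt a}{2(1+a)}\,\frac{r}{\sqrt{np}\,\log r}.
\]
\item[(ii)] If $J\le1$ and $\ro/\ru\to\infty$, then
\[
R(\Theta(r_1,r_2))\sim\frac{\pi^2}{8}\,\frac{\ro}{\sqrt{np}\,(\log^2\ro-\log^2\ru)}.
\]
\end{enumerate}
Under Assumptions \ref{as:1} and \ref{as:2} alone, there is $c>0$ such that, uniformly over $1\le r_1+r_2\le cp$ for large $p$,
\begin{equation}\label{order}
R(\Theta(r_1,r_2))\asymp\frac{\ro}{\sqrt{np}\,\log(3\ro)\log(3\ro/\ru)}.
\end{equation}
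\end{theorem}

\begin{remark}
Corrections based on the extreme eigenvalues do not attain this risk. Let $l_1\ge l_2\ge\cdots$ be the sample eigenvalues and $\bar l$ their mean. Consider any estimator
\[
\bar l\,\Big\{1+\frac1p\sum_{j\le r}g(l_j/\bar l)+o_P(r/p)\Big\}
\]
with $g$ continuous. The maximum likelihood estimator on $\Theta(r,0)$ corresponds to $g(x)=1-x$. If there are $r$ equal spikes $\lambda\in[0,\sqrt J)$, then $l_1,\dots,l_r$ all tend to $\sigma^2(1+\sqrt J)^2$, by \cite{BaiS} and the Mar\v{c}enko--Pastur law. The relative error is then $(r/p)\{\lambda+g((1+\sqrt J)^2)+o_P(1)\}$. Its worst case is at least $(1/2-o(1))\,r/\sqrt{np}$, which exceeds $R(\Theta(r,0))$ by a factor of order $\log^2r$.
\end{remark}

Spikes of arbitrarily small size cannot be counted, so it matters whether $r$ has to be known. Let $\Theta_r$ denote either the family $\Theta(r,0)$ or the family $\Theta(r)$. Call an estimator \emph{$\gamma$-adaptive} if it does not depend on $r$ and satisfies \eqref{prob}, with $\Theta=\Theta_r$, along every sequence $r$ obeying Assumption \ref{as:3}.

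\begin{theorem}\label{th3}
Let $\gamma^*=\pi/2$ for the family $\Theta(r,0)$ and $\gamma^*=1$ for the family $\Theta(r)$. Under Assumptions \ref{as:1} and \ref{as:2}, a $\gamma$-adaptive estimator exists for every $\gamma>\gamma^*$ and for no $\gamma<\gamma^*$.
\end{theorem}

Finally we return to the two classes of QDA.

\begin{theorem}\label{th4}
Suppose that two independent training samples each satisfy Assumptions \ref{as:1} to \ref{as:3}, with their own sample sizes and parameter spaces. Let $\sigma_0^2,\sigma_1^2$ be the noise variances and $R_0,R_1$ the minimax risks. Consider testing
\[
\sigma_0^2=\sigma_1^2\qquad\text{against}\qquad|\log(\sigma_1^2/\sigma_0^2)|\ge\gamma(R_0+R_1).
\]
The smallest possible sum of the two maximal error probabilities tends to $0$ if $\gamma>2$, and to $1$ if $\gamma<2$.
\end{theorem}

\section{Conclusion}\label{sec:4}

With many unrestricted spikes, the attainable accuracy for the noise variance is governed by the spikes below the phase transition, and it depends on their signs. We have determined this accuracy exactly for $1\ll r\ll p$. For bounded $r$, and for $r$ a small multiple of $p$, we have determined only its order. The results concern Gaussian data. The estimator \eqref{est} was designed to establish the limit, and we have not studied its running time or its behaviour in small samples.

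\appendix

We first prove seven lemmas. Lemmas \ref{lem:markov} to \ref{lem:reg} concern the extremal problem, Lemmas \ref{lem:stoch} and \ref{lem:compare} the estimator, and Lemmas \ref{lem:one} and \ref{lem:many} the lower bound. Constants $C,c>0$ may depend on $J$ and on the fixed numbers $\eps$ and $\rho$. We write $\Delta=\Delta(\Theta)$ and use three classical facts.
\begin{itemize}
\item \emph{Bernstein's inequality} \cite{Boas}. If $G$ is entire and $|G(w)|\le e^{|\im w|}$, then $|G'(0)|\le1$ and $|G''(0)|\le1$.
\item \emph{The two-constants theorem} \cite{Ransford}. For an interval $I\subset(-1,1)$ of positive length and $\rho<1$, there is $\omega\in(0,1)$ such that $\max_{|z|\le\rho}|h|\le(\sup_I|h|)^\omega\|h\|^{1-\omega}$ for all bounded analytic $h$ on $\DD$.
\item \emph{Gaussian singular values} \cite{DS}. For $k\ge l$, all singular values of a standard Gaussian $k\times l$ matrix lie within $\sqrt l+s$ of $\sqrt k$, with probability at least $1-2e^{-s^2/2}$.
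\end{itemize}

\begin{lemma}\label{lem:markov}
Let $B\ge0$, $A\ge B+1$ and $\Lambda=A^2-B^2$. For $g$ analytic on $\DD$, consider the bounds
\begin{equation}\label{three}
|g|\le1\ \text{ on }[0,1),\qquad|g|\le e^{\pi(A-B)/4}\ \text{ on }(-1,0],\qquad|g|\le e^{\pi A/4}\ \text{ on }\DD.
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{three} holds, then $|g(z)|\le C$ for $|z|\le1/(2\Lambda)$. If also $A-B\to\infty$, then $|g(z/\Lambda)|\le\exp\{|\im\sqrt z|+o(1)\}$ locally uniformly in $z\in\mathbb C$, and $|g'(0)|\le(1+o(1))\Lambda/2$.
\item[(b)] There is a function $g$, real on $(-1,1)$, with $g(0)=1$ and $g'(0)=-\Lambda/2$, that satisfies \eqref{three} with the second bound multiplied by $C(A-B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $x_0=(A-B)/(A+B)$. On the upper half of $\DD$ define, with principal square roots,
\[
W(z)=\sqrt\Lambda\int_0^z\frac{\sqrt{1+s/x_0}\,\sqrt{1+x_0s}}{2\sqrt s\,(1-s^2)}\,ds,\qquad\text{so that}\qquad W'(z)^2=\frac1{4z}\Big(\frac{A^2}{(1-z)^2}-\frac{B^2}{(1+z)^2}\Big).
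\]
The differential $W'(z)\,dz$ is real along $(0,1)$, along the semicircle, and along $(-1,-x_0)$. It is imaginary along $(-x_0,0)$. The singular parts of $W$ at $1$ and $-1$ are $-\frac A2\log(1-z)$ and $\frac B2\log(1+z)$. Hence $u=\im W$ is bounded, and it equals $0$, $\pi A/4$ and $\pi(A-B)/4$ on the first three arcs, in that order. Extend it by $u(\bar z)=u(z)$. By reflection it is harmonic across $(-x_0,0)$. The maximum principle on $\DD\setminus([0,1)\cup(-1,-x_0])$ gives $\log|g|\le u$.

Since $\Lambda x_0=(A-B)^2\ge1$, we have $|W(z)|\le C$ for $|z|\le1/(2\Lambda)$. If $A-B\to\infty$, then $W(z/\Lambda)\to\sqrt z$ uniformly on bounded subsets of the upper half-plane. This proves the first two claims. The functions $g(w^2/\Lambda)$ then form a normal family, and each limit $G$ satisfies $|G(w)|\le e^{|\im w|}$. Their second derivatives at $0$ equal $2g'(0)/\Lambda$, so Bernstein's inequality gives the last claim.

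(b) On the strip $|\im y|<\pi/4$, let $\psi$ solve
\[
\psi''+Q\psi=0,\qquad Q(y)=A^2-\frac{B^2}{\cosh^22y},\qquad\psi(0)=1,\quad\psi'(0)=0.
\]
Then $\psi$ is even, so $g(z)=\psi(\artanh\sqrt z)$ is analytic on $\DD$, with $g(0)=1$ and $g'(0)=-\Lambda/2$. If $B=0$, then $\psi(y)=\cos Ay$ and the bounds are immediate. Let $B>0$. We use Sonin's observation that along a horizontal line on which $Q$ is positive, the derivative of $|\psi|^2+|\psi'|^2/Q$ is $-Q'|\psi'|^2/Q^2$.

\emph{First bound.} On $y\ge0$, $Q$ is positive and increases to $A^2$. Hence $\psi^2+\psi'^2/A^2\le1$ there.

\emph{Third bound.} As $s\to\infty$, $Q(s+i\tau)\to A^2$ uniformly in $|\tau|\le\pi/4$. Solving the equation along vertical segments gives
\[
|\psi(s+i\tau)|^2+A^{-2}|\psi'(s+i\tau)|^2\le\cosh(2A\tau)+o(1).
\]
On the half-line $y=s+i\pi/4$, $s>0$, the function $Q=A^2+B^2/\sinh^22s$ is positive and decreasing. So $|\psi|^2+|\psi'|^2/Q$ increases along it, and therefore $|\psi|\le e^{\pi A/4}$ on it. By symmetry the same holds on the other three boundary half-lines. The points $\pm i\pi/4$ are regular singular points with exponents $(1\pm\sqrt{1-B^2})/2$. These have positive real parts, so $\psi$ is bounded near those points. Thus $\psi$ is bounded on the strip, and the maximum principle gives $|\psi|\le e^{\pi A/4}$.

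\emph{Second bound.} For $0\le\tau<\pi/4$, the real function $f(\tau)=\psi(i\tau)$ solves $f''=Pf$, where $P=\Lambda-B^2\tan^22\tau$ is decreasing. Let $P_+=\max(P,0)$. The substitution $s=\tan2\tau$ gives
\[
\int_0^{\pi/4}\sqrt{P_+}\,d\tau=\frac12\int_0^{\sqrt\Lambda/B}\frac{\sqrt{\Lambda-B^2s^2}}{1+s^2}\,ds=\frac\pi4(A-B).
\]
Put $\beta=\sqrt\Lambda/(A-B)$ and define $\tau_1$ by $P(\tau_1)=-\beta^2$. Then $\sin^22\tau_1=(\Lambda+\beta^2)/(A^2+\beta^2)\le2\Lambda/A^2$, so $\beta\tau_1\le C$. On $[0,\tau_1]$, the function $F=f'^2+(P_++\beta^2)f^2$ satisfies $F'\le2(\sqrt{P_+}+\beta)F$. Therefore, on this interval,
\[
f^2+f'^2/\beta^2\le F/\beta^2\le C(A-B)^2e^{\pi(A-B)/2}.
\]
After $\tau_1$, the quantity $f^2+f'^2/|P|$ decreases, so the bound on $f^2$ persists.
\end{proof}

For the family $\Theta_r=\Theta(r,0)$ let $I=[0,1)$, and for $\Theta_r=\Theta(r)$ let $I=(-a,1)$. The extremal problem for adaptation is
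\[
\Delta^*(r)=\inf_{h\in\cH}\big\{r\sup\nolimits_I|h|+\|h\|\big\}.
\]

\begin{lemma}\label{lem:value}
As $r\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] If $\ro/\ru\to\infty$, and either $a=1$ or $r_2=0$, then $\Delta(\Theta(r_1,r_2))\sim\frac{\pi^2}4\,\ro/(\log^2\ro-\log^2\ru)$.
\item[(b)] $\Delta(\Theta(r))\sim\frac{\pi\sqrt a}{1+a}\,r/\log r$.
\item[(c)] In all cases, $\Delta(\Theta(r_1,r_2))\asymp\ro/\{\log(3\ro)\log(3\ro/\ru)\}$.
\item[(d)] $\Delta^*(r)\sim\gamma^*\Delta(\Theta_r)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) When $r_2=0$, $\Delta$ does not depend on $a$. So we may take $a=1$ and, by symmetry, $r_1=\ro$. Given $h\in\cH$, let $V=\Omega(h)+\|h\|$ and let $h_0$ be the midpoint of the range of $h$ on $[0,1)$. Then
\begin{equation}\label{norm}
g=2\ro(h-h_0)/V\quad\text{satisfies \eqref{three} with}\quad A=\tfrac4\pi\log(3\ro),\quad B=\tfrac4\pi\log\ru.
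\end{equation}
Since $g'(0)=2\ro/V$, Lemma \ref{lem:markov}(a) gives $V\ge(4-o(1))\ro/\Lambda$. This is the lower bound.

For the upper bound, fix $\rho<1$ and apply Lemma \ref{lem:markov}(b) with $A=\frac{4\rho}\pi\log\ro$ and $B=\frac{4\rho}\pi\log\ru$. The function $h=2(1-g)/\Lambda$ belongs to $\cH$, and
\[
\Lambda\{\Omega(h)+\|h\|\}\le4\ro+C\ru\,(\ro/\ru)^\rho\log(\ro/\ru)+4\ro^{\,\rho}=(4+o(1))\ro.
\]
Now let $\rho\uparrow1$.

(b) Let $\zeta(z)=\artanh z$ if $a=1$, and $\zeta(z)=\artanh\sqrt{(z+a)/(1+az)}$ if $a<1$. In both cases $\zeta'(0)=(1+a)/(2\sqrt a)$. The function $|\im\zeta|$ is bounded and harmonic on $\DD\setminus[-a,1)$. It vanishes on the slit and equals $\pi/4$ on the circle.

Given $h\in\cH$, define $V$ as before, and let $h_0$ be the midpoint of its range on $(-a,1)$. By the maximum principle, $g=2r(h-h_0)/V$ satisfies $\log|g|\le A|\im\zeta|$ with $A=\frac4\pi\log(3r)$. Bernstein's inequality, applied to limits of $g(w/(A\zeta'(0)))$, gives $2r/V\le(1+o(1))A\zeta'(0)$. This is the lower bound.

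For the upper bound take
\begin{equation}\label{sine}
h=\frac{\sin(A\zeta-A\zeta(0))}{A\zeta'(0)},\qquad A=\tfrac{4\rho}\pi\log r+O(1).
\end{equation}
When $a<1$, choose $A$ with $A\zeta(0)\in\pi/2+\pi\mathbb Z$. Then $h$ is even in $\zeta$, hence analytic on $\DD$. We have $|h|\le1/(A\zeta'(0))$ on $(-a,1)$ and $\|h\|=O(r^\rho)$. Let $\rho\uparrow1$.

(c) Replacing $h(z)$ by $h(az)/a$ shows that $\Delta$ changes by a factor of at most $1/a$ when $a$ is replaced by $1$. So take $a=1$. Lemma \ref{lem:markov}(a) and Cauchy's estimate give $|g'(0)|\le C\Lambda$ in \eqref{norm}, which is the lower bound. For the upper bound, pass to a subsequence on which $\ro/\ru$ either diverges or is bounded. Use (a) in the first case. In the second, use (b) and $\Delta(\Theta(r_1,r_2))\le\Delta(\Theta(r))$.

(d) For $\Theta(r)$, clearly $\Delta^*\ge\Delta/2$, and \eqref{sine} gives the matching upper bound. For $\Theta(r,0)$ we must show that $\Delta^*\sim\pi^3r/(16\log^2r)$. Let
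\[
f_0(z)=-\cos\sqrt{z+\pi^2/4}.
\]
Then $f_0(0)=0$, $f_0'(0)=1/\pi$ and $|f_0(z)|\le e^{|\im\sqrt z|}$. The upper bound follows from $h(z)=\pi A^{-2}f_0(A^2\artanh^2\sqrt z)$ with $A=\frac{4\rho}\pi\log r$.

For the lower bound, put $V=r\sup_I|h|+\|h\|$ and $g=rh/V$. Then \eqref{three} holds with $A=\frac4\pi\log r$ and $B=0$. By Lemma \ref{lem:markov}(a), every limit $f$ of $g(z/A^2)$ is entire, with $f(0)=0$ and $|f(z)|\le e^{|\im\sqrt z|}$. It suffices to prove $|f'(0)|\le1/\pi$.

Let $s(z)=\sin\sqrt{z+\pi^2/4}\big/\sqrt{z+\pi^2/4}$, whose zeros are $z_k=\pi^2(k^2-1/4)$, $k\ge1$. On the circles $|z+\pi^2/4|=\pi^2(j+1/2)^2$ we have $f(z)/(z^2s(z))=O(|z|^{-3/2})$. The residue theorem therefore gives
\[
f'(0)=\sum_{k\ge1}\frac{4\pi k^2}{z_k^2}(-1)^{k+1}f(z_k).
\]
Since $f_0(z_k)=(-1)^{k+1}$, the positive weights in this sum add up to $f_0'(0)=1/\pi$. As $|f(z_k)|\le1$, the claim follows.
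\end{proof}

\begin{lemma}\label{lem:reg}
Let $r\to\infty$ and fix $\rho<1$.
\begin{enumerate}
\item[(a)] There is $\omega>0$ such that every $h\in\cH$ with $\Omega(h)+\|h\|\le4\Delta$ satisfies
\[
\max_{|z|\le\rho}|h|\le C\Delta r^{-\omega},\qquad|h(z)-z|\le C(r/\Delta)|z|^2\quad\text{for }|z|\le c\Delta/r.
\]
\item[(b)] Let $\Delta_\eta=\inf_{\cH}\{\Omega(h)+\eta\|h\|\}$. Then $\Delta_\eta\sim\Delta$ uniformly for $1/\log r\le\eta\le\log r$. The same statement holds for $\Delta^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
On at least one of $[0,a)$ and $(-a,0]$ we have $|h|\le2\Omega(h)/r$. The two-constants theorem gives
\begin{equation}\label{two}
\max_{|z|\le\rho}|h|\le(2\Omega(h)/r)^\omega\|h\|^{1-\omega}.
\end{equation}
This proves the first bound in (a). For the second, apply \eqref{norm} to $h(az)/a$, or to its reflection if $r_2>r_1$. For $\Theta(r)$, do this with $r_1=r_2=r$, which at most doubles $\Omega$. By Lemma \ref{lem:markov}(a), $|h|\le C\Delta/r$ on $|z|\le a/(2\Lambda)$. By Lemma \ref{lem:value}, $1/\Lambda\asymp\Delta/r$. Cauchy's estimates give the claim.

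For (b), take $h$ asymptotically optimal for $\eta=1/\log r$, and put $h_\rho(z)=h(\rho z)/\rho$. Then $\Omega(h_\rho)\le\Omega(h)/\rho$, while \eqref{two} gives $\|h_\rho\|\log r=o(\Delta_{1/\log r})$. Hence $\Delta_{\log r}\le(1/\rho+o(1))\Delta_{1/\log r}$ for every $\rho<1$. Since $\Delta_\eta$ increases with $\eta$, this proves (b). The argument for $\Delta^*$ is identical.
\end{proof}

\begin{lemma}\label{lem:stoch}
Under Assumptions \ref{as:1} and \ref{as:2}, let $r=o(p)$. Uniformly over $\Sigma\in\Theta$:
\begin{enumerate}
\item[(a)] $|\tilde\sigma^2/\sigma^2-1|\le Cr/p+e_p$, where $e_p\ge0$ and $\E e_p^2\le Cp^{-2}$.
\item[(b)] With probability at least $1-CL^{-2}-Cp^{-2}$, the true pair is a candidate accepted at level $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scale invariance we may take $\sigma^2=1$.

(a) Write $(x_1,\dots,x_m)=\Sigma^{1/2}Z$. Let $P$ project onto the eigenvectors of the large spikes, and let $s$ be the smallest singular value of $Z^T$ on the range of $P$ (with $s=\infty$ if $P=0$). A unit vector $v$ orthogonal to $x_1,\dots,x_m$ satisfies
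\[
Z^TP\Sigma^{1/2}v=-Z^T(I-P)\Sigma^{1/2}v,\qquad|(I-P)\Sigma^{1/2}v|\le1.
\]
Hence $\|\Sigma'\|\le1+\|Z\|^2/s^2$ in operator norm. With probability at least $1-Ce^{-cp}$ we have $\|Z\|\le3\sqrt p$ and $s\ge\sqrt m/2$, and then $\|\Sigma'\|\le K_0$. Call this event $\mathcal E$.

Condition on $x_1,\dots,x_m$. On $\mathcal E$, the statistic $\tilde\sigma^2$ has mean $1+O(r/p)$ and variance $O(p^{-2})$. To treat the complement, note that $s^{-2}$ is at most the trace of an inverse Wishart matrix. That trace is a sum of at most $r$ inverse chi-squared variables, each with at least $m-r$ degrees of freedom. So $\E(\tilde\sigma^2)^4$ is bounded by a power of $p$. By the Cauchy--Schwarz inequality, the contribution of $\mathcal E^c$ to $\E(\tilde\sigma^2-1)^2$ is exponentially small. This proves (a).

(b) Condition again, and assume $\mathcal E$. The contour $\Gamma=1+b\,\partial\cK_\delta$ encloses the spectrum of $\Sigma'$. With $E_i=y_iy_i^T-\Sigma'$, put
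\[
V_k(w)=\ave\ \tr\big((w-\Sigma')^{-1}E_{i_1}\cdots(w-\Sigma')^{-1}E_{i_k}\big).
\]
We claim that for every polynomial $f$ of degree at most $D$,
\begin{equation}\label{contour}
U[f]-\tr f(\Sigma')=\frac1{2\pi i}\oint_\Gamma f'(w)\sum_{k=1}^D\frac{V_k(w)}k\,dw.
\end{equation}
Take $f(w)=w^j$ and substitute $y_iy_i^T=\Sigma'+E_i$ in $U_j$. By cyclic symmetry, the terms with $k\ge1$ factors $E_i$ add up to
\[
\frac jk\sum_{j_1+\dots+j_k=j-k}\ave\ \tr\big(\Sigma'^{j_1}E_{i_1}\cdots\Sigma'^{j_k}E_{i_k}\big).
\]
Expanding the resolvents at infinity shows that this is the $k$th term of \eqref{contour}.

Next we bound $V_k$. Work in an eigenbasis of $\Sigma'$, and write $y_i=\Sigma'^{1/2}z_i$, $G_i=z_iz_i^T-I$ and $H=\diag(\alpha_u)$, where $\alpha_u=\ell_u/(w-\ell_u)$. Then $V_k=\ave\tr(HG_{i_1}\cdots HG_{i_k})$. The $G_i$ are independent and centred, with
\[
\E(G_i)_{uv}(G_i)_{u'v'}=1_{\{u=u',v=v'\}}+1_{\{u=v',v=u'\}}.
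\]
Two of the traces are thus orthogonal unless they use the same set of observations. It follows that $\E|V_k|^2\prod_{j<k}(n-m-j)$ is a sum of $k!\,2^k$ terms. There is one term for each ordering of $G_1,\dots,G_k$ in the second trace and each choice of one indicator per matrix.

Regard each matrix as having two index slots. The first trace joins the $2k$ slots by a fixed perfect matching $\mathfrak m_0$. In each term the second trace joins them by a perfect matching $\mathfrak m$. A given $\mathfrak m$ occurs at most $2k$ times, because the starting slot then determines the ordering and all the indicators. The term equals $\prod_{\mathfrak c}\sum_u|\alpha_u|^{|\mathfrak c|}$, where $\mathfrak c$ runs over the cycles of $\mathfrak m_0\cup\mathfrak m$ and $|\mathfrak c|$ is the number of edges.

By Wick's formula, the sum of these products over all $\mathfrak m$ is $\E Y^k$, where $Y=\sum_u|\alpha_u|^2g_u^2$ and the $g_u$ are independent standard normal. Gaussian integration by parts gives $\E Y^{j+1}\le(\sum_u|\alpha_u|^2+2j\max_u|\alpha_u|^2)\E Y^j$. Therefore
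\[
\E|V_k(w)|^2\le2k\left(\frac{\sum_u|\alpha_u|^2+2D\max_u|\alpha_u|^2}{n-m-D}\right)^k.
\]
On $\Gamma$ we have $|\alpha_u|\le1/(b(1+\delta))$ when $\ell_u=1$, and $|\alpha_u|\le K_0/(b\delta)$ for the remaining $o(p)$ indices. Also $d/(n-m)\le b^2+o(1)$. So the ratio in parentheses is at most $(1+\delta)^{-2}+o(1)$. Consequently $\Xi=\int_\Gamma\sum_k|V_k(w)|\,|dw|$ has a bounded second moment.

By (a), outside an event of probability $Cp^{-2}$, $\tilde\sigma^2$ is so close to $1$ that the true pair is a candidate and $T(\Gamma)\subset\cK_{3\delta/2}$. Cauchy's estimate and \eqref{contour} then bound the left side of \eqref{accept} by $C\Xi\max_{\cK_{2\delta}}|q|$, for all $q$ at once. Markov's inequality for $\Xi^2$ proves (b).
\end{proof}

\begin{lemma}\label{lem:compare}
Under Assumptions \ref{as:2} and \ref{as:3}, let $(t,\xi)$ and $(t',\xi')$ be candidates for $\Theta$ accepted at level $\log^3r$. Then $|t|,|t'|\le Cr/p$. Suppose that they have at most $k$ and $k'$ spikes, respectively. Then for every $h\in\cH$ with $\Omega(h)+\|h\|\le4\Delta$,
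\[
d\,|t-t'|\le(1-\eps)^{-2}\,\Omega(h)+o(\Delta),
\]
uniformly in the data, the candidates and $h$. If $\Theta=\Theta_r$, then $\Omega(h)$ can be replaced in this conclusion by $(k+k')\sup_I|h|$.
\end{lemma}

\begin{proof}
Take $q(z)=z$ in \eqref{accept}. Since $U[T]=0$, we get $(d-r)|t|\le Kr+C\log^3r$. This is the first claim. In particular, $t$ and $t'$ tend to zero.

Assume $t\ne t'$, and put
\[
\kappa=\min\Big\{1,\frac{20\Delta}{d\,|t-t'|}\Big\},\qquad q(z)=h\big(\kappa\phi(z-t)\big).
\]
On $\cK_{2\delta}$ the argument of $h$ has modulus at most $1-\eps^2/2$. So $|q|\le C\Delta r^{-\omega}$ there, by Lemma \ref{lem:reg}(a). Replacing $h$ by its Taylor polynomial of degree $\lfloor D/\deg\phi\rfloor$ changes $q$ on this set by $o(p^{-2})$. Applying \eqref{accept} to both candidates gives
\begin{equation}\label{diff}
\sum_iq(\xi_i)-\sum_iq(\xi_i')=o(\Delta).
\end{equation}

For large $p$, all $\xi_i-t$ and $\xi_i'-t$ lie in $[-J^{-1/2},K]$, because $1/b<J^{-1/2}$. By \eqref{phi}, $\kappa\phi$ maps this interval into $(-a,1)$ and preserves signs. Let $\mathcal I$ be the set of $i$ for which $\xi'_i$ lies in the closed interval between $t$ and $t'$. Every other $\xi_i'$ is a spike of the second candidate, and lies on the same side of $t$ as of $t'$. Since $q(t)=0$,
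\begin{equation}\label{spikes}
\Big|\sum_iq(\xi_i)-\sum_{i\notin\mathcal I}q(\xi_i')\Big|\le\Omega(h).
\end{equation}
For $\Theta=\Theta_r$, the left side is also at most $(k+k')\sup_I|h|$.

Since $\kappa|t-t'|=o(\Delta/r)$, Lemma \ref{lem:reg}(a) gives $q(\xi_i')=(1+o(1))\kappa\phi'(0)(\xi_i'-t)$ for $i\in\mathcal I$. These terms have a common sign, and at least $d-r$ of them have $\xi_i'=t'$. By \eqref{diff} and \eqref{spikes},
\[
\kappa\,d\,|t-t'|\le(1-\eps)^{-2}\Omega(h)+o(\Delta).
\]
The right side is eventually less than $20\Delta$. This forces $\kappa=1$, and both forms of the conclusion follow.
\end{proof}

For the lower bound, let $X=(x_1,\dots,x_n)$ and let $P_0$ be its law when $\Sigma=I_p$. Let $L_\lambda$ be the density, relative to $P_0$, of the law of $X$ when $\Sigma=I_p+\lambda vv^T$ and $v$ is a uniform unit vector. Put $S=(\|X\|_F^2-np)/(2p)$. The next lemma combines the Hermite expansion of $L_\lambda$, as in \cite{BKW}, with a truncation in the spirit of \cite{PWBM}.

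\begin{lemma}\label{lem:one}
Under Assumption \ref{as:2}, fix $\rho<1$ and put $\lambda(x)=\rho\sqrt J\,x$. For large $p$ there are functions $F_k$ with $\sum_{k\ge2}\|F_k\|_{L^2(P_0)}\le C$ such that
\[
\sup_{x\in[-a,1]}\Big\|L_{\lambda(x)}-1-\lambda(x)S-\sum_{k\ge2}x^kF_k\Big\|_{L^1(P_0)}\le Ce^{-cp}.
\]
\end{lemma}

\begin{proof}
Let $v\in\mathbb R^p$ and $u\in\mathbb R^n$ be independent uniform unit vectors. Let $H_j$ be the monic Hermite polynomials for the standard normal law, and $(s)_k$ the rising factorial. Define
\[
\Psi_k=\frac{2^k(n/2)_k}{(2k)!}\,\E_{u,v}H_{2k}(v^TXu).
\]
These functions are orthogonal in $L^2(P_0)$, with $\Psi_0=1$ and $\Psi_1=S$. For standard normal variables $g,g'$ with correlation $s$ we have $\E H_j(g)H_j(g')=j!\,s^j$. For an independent copy $v'$ of $v$ we have $\E(v^Tv')^{2k}=(1/2)_k/(p/2)_k$. Therefore
\[
\|\Psi_k\|_2^2=\frac{(n/2)_k(1/2)_k}{(p/2)_k\,k!}\le\frac{(n/2)_k}{(p/2)_k}.
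\]

For $\lambda\ge0$ we can write $X=Z+\sqrt{\lambda Y}\,vu^T$, with $Z\sim P_0$ and $Y\sim\chi_n^2$ independent of each other and of $u,v$. Restrict this mixture to the event $Y\le n/\rho$. By the generating function of the $H_j$, the restricted measure has density
\[
\tilde L_\lambda=\sum_{k\ge0}\theta_k\lambda^k\Psi_k,\qquad\theta_k=\frac{\E Y^k1_{\{Y\le n/\rho\}}}{\E Y^k}=\PP(\chi^2_{n+2k}\le n/\rho).
\]
Thus $\|L_\lambda-\tilde L_\lambda\|_1=1-\theta_0$ for $\lambda\ge0$. A chi-squared tail bound gives $1-\theta_k\le e^{-cn}$ for $k\le(1/\rho-1)n/4$. Also $\theta_k^2\le\theta_k\le(n/(2\rho))^k/(n/2)_k$. Hence $F_k=\theta_k(\rho\sqrt J)^k\Psi_k$ satisfies $\|F_k\|_2^2\le(\rho Jn/p)^k$, which decays geometrically.

Now let $-\rho\min(1,\sqrt J)\le\lambda<0$, and define $\tilde L_\lambda$ by the same series. Here $L_\lambda\in L^2(P_0)$. The expectation of any polynomial in $X$ under $L_\lambda P_0$ is a polynomial in $\lambda$, so the Hermite coefficients computed for $\lambda\ge0$ remain valid. That is, $L_\lambda=\sum_k\lambda^k\Psi_k$. For large $p$ we have $\|\lambda^k\Psi_k\|_2^2\le\{\lambda^2\max(1,n/p)\}^k\le\rho^k$. Consequently
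\[
\|L_\lambda-\tilde L_\lambda\|_2^2\le\sum_k(1-\theta_k)^2\rho^k\le Ce^{-cn}.
\]
Finally, replacing $\theta_0$ and $\theta_1$ by $1$ adds an exponentially small error.
\end{proof}

\begin{lemma}\label{lem:many}
Under Assumption \ref{as:2}, fix $\rho<1$. Let $\nu_0,\nu_1$ be positive measures on $[-a,1]$, of mass at most $p$, with $|\int x^k\,d(\nu_0-\nu_1)|\le\eta$ for all $k\ge2$. Put
\[
s_j=\exp\Big(-\frac{\rho\sqrt J}{p}\int x\,d\nu_j\Big).
\]
There are priors $\Pi_0,\Pi_1$ on positive definite matrices with the following properties. Under $\Pi_j$, the numbers of eigenvalues above and below $s_j$ are bounded by independent Poisson variables with means $\nu_j((0,1])$ and $\nu_j([-a,0))$. The two resulting laws of $X$ are within $C\eta+Ce^{-cp}$ in total variation.
\end{lemma}

\begin{proof}
Let $G_\lambda=O\diag(\sqrt{1+\lambda},1,\dots,1)O'$, with $O,O'$ independent Haar orthogonal matrices. Draw a Poisson process with intensity $\nu_j$. Let $G$ be the product, in random order, of independent matrices $G_{\lambda(x)}$, one for each point $x$ of the process. Define $\Pi_j$ as the law of $s_jGG^T$. If $G=G_1G_2$, then
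\[
GG^T-I=(G_1G_1^T-I)+G_1(G_2G_2^T-I)G_1^T.
\]
Hence a factor with $\lambda>0$ adds at most one positive eigenvalue to $GG^T-I$ and no negative one. The reverse holds for $\lambda<0$. This proves the first property.

We next use Gelfand's transposition argument. If the law of a random matrix is invariant under left and right orthogonal multiplication, then the matrix has the same law as its transpose, by the singular value decomposition. For independent $G_1,G_2$ of this kind, the product is also of this kind, so
\[
G_1G_2\overset{d}{=}G_2^TG_1^T\overset{d}{=}G_2G_1.
\]
Let $\mathsf M_\lambda$ be the operator on laws of $X$ induced by $X\mapsto G_\lambda X$, and let $\mathsf S_u$ be induced by $X\mapsto e^{u/2}X$. All these operators commute. They are contractions for the total variation norm of signed measures, which we denote by $\|\cdot\|_1$. The same is true of the Markov semigroups
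\[
\mathsf T_j^\tau=\exp\Big(\tau\int(\mathsf M_{\lambda(x)}-\mathsf{Id})\,d\nu_j\Big)\,\mathsf S_{\tau\log s_j},\qquad\tau\ge0.
\]
The law of $X$ under $\Pi_j$ is $\mathsf T_j^1P_0$. By commutativity, a telescoping sum gives, for every integer $N\ge1$,
\begin{equation}\label{tele}
\|\mathsf T_0^1P_0-\mathsf T_1^1P_0\|_1\le N\,\|\mathsf T_0^{1/N}P_0-\mathsf T_1^{1/N}P_0\|_1.
\end{equation}
Keep $n,p$ fixed. We have $\mathsf M_\lambda P_0=L_\lambda P_0$, and $\mathsf S_uP_0=(1+upS)P_0+o(u)$ in norm. Therefore, as $\tau\downarrow0$,
\[
\mathsf T_j^\tau P_0=\Big(1+\tau\int\big(L_{\lambda(x)}-1-\lambda(x)S\big)\,d\nu_j\Big)P_0+o(\tau).
\]
Letting $N\to\infty$ in \eqref{tele} yields
\[
\|\mathsf T_0^1P_0-\mathsf T_1^1P_0\|_1\le\Big\|\int\big(L_{\lambda(x)}-1-\lambda(x)S\big)\,d(\nu_0-\nu_1)\Big\|_{L^1(P_0)}.
\]
By Lemma \ref{lem:one}, the right side is at most $C\eta+Cpe^{-cp}$.
\end{proof}

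\begin{proof}[Proof of Theorem \ref{th1}]
\emph{Upper bound.} By Lemma \ref{lem:stoch}(b), the true pair is accepted with probability at least $1-C\log^{-6}r$. Apply Lemma \ref{lem:compare} with $h$ asymptotically optimal in \eqref{Delta}. The accepted values of $t$ lie in an interval of length $\{(1-\eps)^{-2}+o(1)\}\Delta/d$. When the true pair is accepted, we therefore have
\[
\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\le\frac{\tilde\sigma^2}{\sigma^2}\,\big\{(1-\eps)^{-7/2}+o(1)\big\}\frac{\Delta}{2\sqrt{np}}.
\]
Here $\tilde\sigma^2/\sigma^2\to1$ in $L^2$. In all cases $|\hat t|\le Cr/p$, so the relative error is at most $C(r/p+e_p)$. The event of non-acceptance thus contributes at most $C(r/p)^2\log^{-6}r+Cp^{-2}$ to the mean squared error. This is $o(\Delta^2/p^2)$, because $\Delta\ge cr/\log^2r$ by Lemma \ref{lem:value}. As $\eps$ is arbitrary, both upper bounds follow.

\emph{Lower bound.} By passing to subsequences, we may assume that each of $r_1,r_2$ is bounded or diverges. A bounded one can be replaced by $0$. This shrinks $\Theta$ and, since $\osc h\le2\|h\|$, changes $\Delta$ only by a factor $1+o(1)$, by Lemma \ref{lem:reg}(b).

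For $\Theta(r_1,r_2)$, let $\mathcal M$ be the set of sums of a positive measure on $[0,1]$ of mass at most $r_1$ and one on $[-a,0]$ of mass at most $r_2$. For $\Theta(r)$, let it be the set of positive measures on $[-a,1]$ of mass at most $r$. Put $\eta=1/\log r$. On the space of real polynomials vanishing at $0$, with norm $\|\cdot\|$, consider the functionals
\[
h\mapsto\int h\,d(\nu_0-\nu_1)+\mathcal L(h),\qquad\nu_0,\nu_1\in\mathcal M,\quad\|\mathcal L\|\le\eta.
\]
They form a convex, weak-$*$ compact set with support function $\Omega(h)+\eta\|h\|$. By the definition of $\Delta_\eta$, this function dominates $\Delta_\eta h'(0)$. The separation theorem shows that $h\mapsto\Delta_\eta h'(0)$ belongs to the set. Evaluating at monomials gives $\nu_0,\nu_1\in\mathcal M$ with
\begin{equation}\label{dual}
\int x\,d(\nu_0-\nu_1)=\Delta_\eta+O(\eta)\sim\Delta,\qquad\Big|\int x^k\,d(\nu_0-\nu_1)\Big|\le\eta\quad(k\ge2).
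\end{equation}

Apply Lemma \ref{lem:many} to $\rho\nu_0$ and $\rho\nu_1$. By Chebyshev's inequality for the Poisson counts, both priors give $\Theta$ probability tending to one. Condition them on the event that the counts obey the limits defining $\Theta$. The noise variances are then $s_0$ and $s_1$, with
\[
\log(s_1/s_0)=(\rho^2+o(1))\,\Delta/\sqrt{np}\to0,
\]
and the two laws of $X$ are still $o(1)$ apart in total variation. Every real number $s$ satisfies
\[
|s/s_0-1|+|s/s_1-1|\ge1-s_0/s_1.
\]
Integrate this against the minimum of the two laws. Every estimator has mean absolute relative error at least $(\rho^2-o(1))\Delta/(2\sqrt{np})$ under one of the priors. Likewise, under one of them, its relative error is at least $(1-s_0/s_1)/2$ with probability at least $1/2-o(1)$. Let $\rho\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Parts (i) and (ii) follow from Theorem \ref{th1} and Lemma \ref{lem:value}(a),(b).

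If \eqref{order} failed for every $c$, there would be a sequence with $r/p\to0$ along which the ratio of its two sides tends to $0$ or $\infty$. Pass to a subsequence on which $r$ diverges or is bounded. The first case contradicts Theorem \ref{th1} and Lemma \ref{lem:value}(c). In the second, Lemma \ref{lem:stoch}(a) gives $R\le C/p$. Also, the samples with $\Sigma=I_p$ and $\Sigma=(1+1/p)I_p$ have bounded Kullback--Leibler divergence, so the two-point bound gives $R\ge c/p$. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $w_k=\pi^3k/(16\log^2k)$ for the family $\Theta(r,0)$, and $w_k=\pi\sqrt a\,k/\{2(1+a)\log k\}$ for the family $\Theta(r)$. By Lemma \ref{lem:value} and Theorem \ref{th1},
\[
w_r\sim\Delta^*(r)\sim\gamma^*\sqrt{np}\,R(\Theta_r).
\]
Note that $w_k/k$ is decreasing.

\emph{Existence.} We intersect confidence intervals, as in Lepski's method \cite{Lepski}. For each $k\in[k_0,c_0p]$ and each candidate $(t,\xi)$ for $\Theta_k$ accepted at level $\log^3k$, form the closed interval with centre $t$ and radius $(1-\eps)^{-3}w_k/d$.

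Take two such candidates, with indices $k\ge k'$. Both are candidates for $\Theta_k$ accepted at level $\log^3k$. Let $h$ be asymptotically optimal for $\Delta^*(k)$. It satisfies $\Omega(h)+\|h\|\le(2+o(1))\Delta^*(k)\le4\Delta(\Theta_k)$. The second form of Lemma \ref{lem:compare} gives
\[
d\,|t-t'|\le\{(1-\eps)^{-2}+o(1)\}(k+k')\,w_k/k\le(1-\eps)^{-3}(w_k+w_{k'})
\]
for large $p$, provided that $k_0$ is large and $c_0$ is small, depending only on $\eps$ and $J$. So the intervals meet pairwise and have a common point. Let $\hat t$ be the smallest common point, or $0$ if there are no intervals, and use \eqref{est}.

This estimator does not depend on $r$. If $\Sigma\in\Theta_r$ and Assumption \ref{as:3} holds, then with probability tending to one the true pair supplies an interval with $k=r$. The relative error is then at most $\{(1-\eps)^{-9/2}+o_P(1)\}\gamma^*R(\Theta_r)$, uniformly in $\Sigma$. Take $\eps$ small.

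\emph{Non-existence.} For $\Theta(r)$ this is part of Theorem \ref{th1}. For $\Theta(r,0)$, put $k=\lfloor\sqrt p\rfloor$. Repeat the argument leading to \eqref{dual}, using pairs of positive measures on $[0,1]$ whose masses $m_0,m_1$ satisfy $m_0+m_1\le k$. The support function is now $k\sup_I|h|+\eta\|h\|$, with $\eta=1/\log k$. We obtain \eqref{dual} with $\Delta^*(k)$ in place of $\Delta$. Lemma \ref{lem:many} then gives two priors whose laws of $X$ are $o(1)$ apart, with
\[
\log(s_1/s_0)\sim\rho\,\frac\pi2\,R(\Theta_k).
\]
Let $r^{(j)}=\lceil m_j+\eps k\rceil$. Both sequences obey Assumption \ref{as:3}, and $\Pi_j(\Theta_{r^{(j)}})\to1$. By Theorem \ref{th2}(i),
\[
R(\Theta_{r^{(0)}})+R(\Theta_{r^{(1)}})\le(1+2\eps+o(1))R(\Theta_k).
\]
If $\gamma<\pi/2$, choose $\eps$ and $\rho$ with $\gamma(1+2\eps)<\rho\pi/2$. A $\gamma$-adaptive estimator would then fall in disjoint intervals under the two priors, with probability tending to one. This contradicts the total variation bound.
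\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
If $\gamma>2$, estimate each variance as in Theorem \ref{th1}, with a factor in $(1,\gamma/2)$. Reject when $|\log(\hat\sigma_1^2/\hat\sigma_0^2)|>\gamma(R_0+R_1)/2$. By \eqref{prob}, both error probabilities tend to zero uniformly.

If $\gamma<2$, choose $\rho<1$ with $2\rho^2>\gamma$. For class $i$, the proof of Theorem \ref{th1} gives two asymptotically indistinguishable priors whose log noise variances differ by $(2\rho^2+o(1))R_i$. Rescale each pair so that the larger variance of class $0$ and the smaller variance of class $1$ both equal $1$. The product of these two priors is supported on the null hypothesis. The product of the other two is supported on the alternative for large $p$. The two joint laws of the training samples are $o(1)$ apart in total variation, so the sum of the error probabilities of any test is at least $1-o(1)$.
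\end{proof}

\end{document}
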